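\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\nG}{\mathtt{G}}
\newcommand{\nU}{\mathtt{U}}

\begin{document}

\title{\bf Randomized Greedy Learning of RNA Energy Parameters\\
Can Need Quasi-Polynomially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the randomized greedy algorithm of Chitsaz and Aminisharifabad for selecting RNA structures that one set of energy parameters can predict. In their three-parameter A-U, C-G, G-U model, a largest such subset of $n$ training examples can be found in polynomial time. We show that, for every fixed $\rho>1$, the greedy algorithm can nevertheless need $n^{\Omega(\log n)}$ iterations to come within a factor $\rho$ of the optimum, on sequences of length polynomial in $n$. The same holds if its uniformly random order is replaced by any fixed rule that scores the examples separately and independently. The bound is tight up to a constant factor in the exponent. More generally, suppose there are $k\ge3$ features and at least a $1/\lambda$ fraction of the input polytopes is compatible. For large $\lambda$ and $1+1/\lambda\le\rho\le\lambda$, the worst-case expected number of iterations is $\exp\Theta(k\log^2\lambda/\log\rho)$, and no such scoring rule improves the order of the exponent. For $k\ge5$, the lower bound is attained by RNA sequences in a model that counts hairpin loops by length.
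\end{abstract}

\section{Introduction}
An RNA energy model can be judged by whether some choice of its parameters gives the observed structures minimum free energy \cite{FC}. Chitsaz and Aminisharifabad \cite{CA} characterized the training sets for which this is possible and called them compatible. Since real data are rarely compatible, they asked for a largest compatible subset. They proved this problem NP-hard when the number of features is unbounded, and raised the question of its complexity when that number is constant. To solve it in practice, they scan the examples in random order, keep each one that is compatible with those already kept, and repeat. Their experiment used three features and 100 iterations.

We know of no analysis of how many iterations this method needs, or of whether a better order would help. For instance, one could favor short sequences, or examples that are correctly predicted by a large cone of parameters.

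On graphs, randomized heuristics are known to have bad instances. Ku\v{c}era \cite{Kucera} gave such instances for greedy coloring, and Jerrum \cite{Jerrum} and Chen, Mikulincer, Reichman, and Wein \cite{CMRW} gave them for the Metropolis process. Those results are free to use any pattern of conflicts. Here the conflicts must come from convex cones of a given dimension, and this changes the answer: on general graphs an approximation can take exponentially many steps \cite{CMRW}, whereas in fixed dimension we show that quasi-polynomially many greedy iterations reach any constant factor.

In this paper, we determine the worst-case number of iterations up to a constant factor in the exponent, in the range of parameters stated in the abstract (Theorem~\ref{thm:main}). The lower bound covers every greedy algorithm that orders the examples by independent random scores, where the distribution of a score depends on its own example alone and is the same in each iteration. We then attain the lower bound with RNA sequences, both in the base pair counting model of \cite{CA} and in a hairpin model with $k\ge5$ parameters (Theorem~\ref{thm:rna}). No complexity assumption is used. The main construction is a finite family of cones in which every group of mutually compatible examples is surrounded by decoys from the same family. Whichever group a scoring rule favors least can then be hidden among its decoys.

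Several ingredients come from earlier work. Hiding a solution among groups of mutually exclusive decoys with random conflicts is close to the construction in \cite{CMRW}. Choosing the instance after the ordering rule is fixed is the approach used for priority algorithms \cite{BNR}. Daniely and Shalev-Shwartz \cite{DS} showed that an arbitrary consistent linear predictor can need a logarithmic factor more samples than one chosen by a compression scheme; the same effect underlies the second logarithm in our exponent. Our upper bound uses the counting of small bases familiar from \cite{LW,Clarkson}. Strings with prescribed slopes in parametric alignment appear in \cite{Vinzant}, and long separators between alignment gadgets appear in \cite{BK}.

\section{Methods}

\subsection{Preliminaries}
We use the notation of \cite{CA}. A structure $s$ of a sequence $x$ has a feature vector $c(x,s)\in\mathbb{Z}^k$ and energy $\langle c(x,s),\bh\rangle$. A training example $(x,y)$ is represented by its translated Newton polytope
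\begin{equation}
\mathcal{N}_y(x)=\mathrm{conv}\{c(x,s)-c(x,y)\ |\ s\text{ is a structure of }x\}.
\end{equation}
For a polytope $\cP\ni0$, let
\begin{equation}
C(\cP):=\{\bh\in\R^k\ |\ \langle v,\bh\rangle>0\text{ for all }v\in\cP\setminus\{0\}\},
\end{equation}
and put $C(x,y):=C(\mathcal{N}_y(x))$. The input is an indexed collection $A=(\cP_1,\ldots,\cP_n)$ of polytopes having $0$ as a vertex; repetitions are allowed. We call $B\subseteq A$ \emph{compatible} if $0$ is a vertex of the convex hull of its union, which is the test made by the algorithm in \cite{CA}. Equivalently, the cones $C(\cP)$, $\cP\in B$, have a common point. Let $\OPT$ be the largest size of a compatible subcollection. The learnability condition of \cite{CA} only asks for $0$ to be on the boundary; we return to that version in Section~\ref{sec:results}.

Throughout, $\lambda$ is an integer larger than a sufficiently large absolute constant $\lambda_0$, and
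\begin{equation}\label{equ:range}
1+1/\lambda\le\rho\le\lambda .
\end{equation}
In this range,
\begin{equation}\label{equ:gap}
\rho^{-1}-\rho^{-2}\ge\frac1{2\lambda},\qquad
\rho^{-1/2}-\rho^{-1}\ge\frac1{4\lambda},\qquad
1\le\frac{\ln\lambda}{\ln\rho}\le2\lambda\ln\lambda .
\end{equation}
The first inequality follows by checking the endpoints, as its left side is concave in $1/\rho$. Dividing it by $\rho^{-1/2}+\rho^{-1}\le2$ gives the second. We also use two standard estimates. For $1\le d\le N$, an $N$-set has at most $(eN/d)^d$ subsets of size at most $d$. A binomial variable with $N$ trials exceeds its mean by $\varepsilon N$ or more with probability at most $e^{-2\varepsilon^2N}$ (Hoeffding's inequality).

\subsection{Greedy algorithms with independent scores}
A \emph{scoring rule} assigns a probability distribution on $\R$ to every possible example. The distribution may depend in any way on that example and on $k$, $n$, $\lambda$, and $\rho$, and it need not be computable. It may not depend on the other examples or on the iteration. Algorithm~\ref{alg:greedy} shows one iteration. The seed is empty unless stated otherwise.

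\begin{algorithm}[t]
\begin{algorithmic}
\State {\bf Input:} a collection $A$, a scoring rule, and a compatible seed $B\subseteq A$
\State draw a score for every member of $A$, independently
\For{$\cP\in A\setminus B$ by increasing score, with ties broken uniformly at random}
  \If{$B\cup\{\cP\}$ is compatible}
    \State $B\gets B\cup\{\cP\}$
  \EndIf
\EndFor
\State \Return $B$
\end{algorithmic}
\caption{One Greedy Iteration With Independent Scores}\label{alg:greedy}
\end{algorithm}

The \emph{uniform rule} gives all examples the same distribution, and yields the algorithm of \cite{CA}. Exponentially distributed scores yield sampling in proportion to arbitrary positive weights. Constant scores yield sorting by an arbitrary property of the examples. An iteration \emph{succeeds} if it returns at least $\OPT/\rho$ members. The expected number of iterations until a success is the reciprocal of the success probability.

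\begin{theorem}[Number of Iterations]\label{thm:main}
Let $k\ge3$, let $\lambda\ge\lambda_0$ be an integer, and let $\rho$ satisfy (\ref{equ:range}).
\begin{enumerate}
\item[(a)] For every scoring rule there is a collection of polytopes in $\R^k$ with $\OPT\ge n/\lambda$ on which an iteration succeeds with probability at most $\exp\left(-\frac{k\ln^2\lambda}{512\ln\rho}\right)$.
\item[(b)] On every collection in $\R^k$ with $\OPT\ge n/\lambda$, an iteration with the uniform rule succeeds with probability at least $\exp\left(-\frac{12k\ln^2\lambda}{\ln\rho}\right)$.
\end{enumerate}
\end{theorem}

The next two subsections prove (a), and Section~\ref{sec:upper} proves (b).

\subsection{A family that contains its own decoys}\label{sec:family}
Fix positive integers $j$ and $\Delta$, write $[\Delta]=\{1,\ldots,\Delta\}$, and put $K=100\Delta^3$. For $S\subseteq[\Delta]$ and $i\in[\Delta]$, define
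\begin{equation}
\varphi_S(\tau):=\min_{l\in[\Delta]}\left(10\Delta^2+2l^2-4l\tau-2\cdot\mathbf{1}_{l\notin S}\right),
\qquad b_i:=10\Delta^2-2i^2-1 .
\end{equation}
Thus $\varphi_S$ is a minimum of tangents to a concave parabola, with the tangents outside $S$ lowered by $2$. Note that
\begin{equation}\label{equ:phi}
2<\varphi_S(\tau)<20\Delta^2\quad\text{for }|\tau|<2\Delta .
\end{equation}
For $a,a'\in\{0,\ldots,\Delta\}$, let $Z(a,a',S)$ be the open convex polygon of points $(\xi,\eta)$ that satisfy
\begin{align}
&|\xi|,|\eta|<2K\Delta, \label{equ:box}\\
&\eta+Ka<\varphi_S(\xi/K), \label{equ:roof}\\
&\eta+Ka>0\ \text{ and }\ \xi+Ka'>b_a\qquad\text{(imposed only if $a\ge1$)}. \label{equ:bar}
\end{align}
For $a\ge1$ this is a thin horizontal bar whose roof encodes $S$. Let $\mathsf{R}(\xi,\eta)=(-\eta,\xi)$ be the quarter turn. The vertical bar $\mathsf{R}Z(i,a,T)$ has its foot on that roof, and we will see that it meets the horizontal bar exactly when $i\in S$. The side of the vertical bar encodes $T$ and carries the next generation of bars. After four turns the picture closes up like a pinwheel, so the family is finite.

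We use $j$ such planes at once. A \emph{site} is a triple $\zeta=(\nu,\ba,\ba')$ with $\nu\in\mathbb{Z}/4\mathbb{Z}$ and $\ba,\ba'\in\{0,\ldots,\Delta\}^j$. A \emph{label} at $\zeta$ consists of $\zeta$ and sets $S_1,\ldots,S_j\subseteq[\Delta]$. Its \emph{region} is
\begin{equation}
\prod_{r=1}^j\mathsf{R}^\nu Z(a_r,a'_r,S_r)\subset\R^{2j}.
\end{equation}
For $r\in[j]$ and $i\in[\Delta]$, the $(r,i)$-\emph{child} of $\zeta$ is the site $(\nu+1,\,i\mathbf{e}_r,\,\ba)$, where $\mathbf{e}_r$ is the $r$th unit vector. Once $\zeta$ is fixed, we call labels at $\zeta$ \emph{inliers}, and labels at its $(r,i)$-child $(r,i)$-\emph{decoys}. Such a decoy belongs to \emph{group} $r$. An inlier \emph{tolerates} it if the inlier's set $S_r$ contains $i$.

\begin{lemma}\label{lem:family}
Fix a site, and consider a collection of inliers and decoys with at most one $(r,i)$-decoy for each $(r,i)$. Their regions have a common point iff no two decoys are in the same group and every inlier tolerates every decoy.
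\end{lemma}
\begin{proof}
We may assume $\nu=0$. The regions are products, so we can treat each plane $r$ separately. Put $a=a_r$ and $a'=a'_r$. In this plane an inlier has a factor $Z(a,a',S)$, an $(r,i)$-decoy has a factor $\mathsf{R}Z(i,a,T)$, and a decoy of another group has a factor $\mathsf{R}Z(0,a,T)$. By (\ref{equ:phi}), the last factor contains every point of the box (\ref{equ:box}) with $\xi>0$. Within the box, $\mathsf{R}Z(i,a,T)$ is given by
\begin{equation}\label{equ:child}
0<Ki-\xi<\varphi_T(\eta/K),\qquad \eta+Ka>b_i .
\end{equation}

\noindent($\Rightarrow$) By (\ref{equ:phi}) and (\ref{equ:child}), an $(r,i)$-decoy forces $0<Ki-\xi<20\Delta^2$. These strips are disjoint for different $i$. If $i\notin S$, then in this strip (\ref{equ:roof}) gives
\[
\eta+Ka<10\Delta^2-2i^2-2+\frac{4i(Ki-\xi)}{K}<b_i-\frac15,
\]
which contradicts (\ref{equ:child}).

\noindent($\Leftarrow$) If group $r$ is absent, the point $(K-1,\,1-Ka)$ lies in all the factors. Otherwise there is one $(r,i)$-decoy, and $i\in S$ for every inlier. Take
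\[
(\xi,\eta)=\left(Ki-1,\ b_i+\tfrac12-Ka\right).
\]
This point lies in the box and satisfies (\ref{equ:child}) for every $T$. It satisfies (\ref{equ:bar}) because $\xi>10\Delta^2$. Finally, $\varphi_S$ is decreasing, so
\[
\varphi_S(\xi/K)\ge\varphi_S(i)=b_i+1+\min_{l}\left(2(l-i)^2-2\cdot\mathbf{1}_{l\notin S}\right)=b_i+1,
\]
and (\ref{equ:roof}) holds.
\end{proof}

In particular, every region is nonempty. A \emph{realization} assigns an example to each label so that a collection of these examples is compatible iff the corresponding regions have a common point. An example may be a polytope or a sequence-structure pair.

To obtain one realization, substitute $(\xi_r,\eta_r)=(X_{2r-1},X_{2r})/X_0$ and clear denominators. Each label then gives a \emph{system} of at most $j(\Delta+6)$ strict homogeneous linear inequalities in $X_0,\ldots,X_{2j}$, with integer coefficients of size $\Delta^{O(1)}$. The box inequalities imply $X_0>0$. If $\cP$ is the convex hull of $0$ and the coefficient vectors, then $C(\cP)$ is the solution set of the system. This is a realization in $\R^{2j+1}$, and hence in every higher dimension.

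\subsection{Lower bound for every scoring rule}
The following theorem also allows a seed, which may be chosen with full knowledge of the input and the scores.

\begin{theorem}\label{thm:lower}
Let $j\ge1$ and $\lambda\ge\lambda_0$ be integers, let $\rho$ satisfy (\ref{equ:range}), and put
\[
\Delta=\lambda^4-\lambda^3,\qquad t=\left\lceil\frac{j\ln\lambda}{32\ln\rho}\right\rceil .
\]
For every realization and every scoring rule, there is a collection of $n=j\lambda^4$ of the realizing examples with $\OPT\ge n/\lambda$ and the following property. With probability at least $1-\lambda^{-t/4}$ over the scores, the iteration fails for every seed of fewer than $t$ members.
\end{theorem}
\begin{proof}
Put
\[
g=j\lambda^3,\qquad \sigma=\rho^{-4/j},\qquad q=\frac{t}{eg\sqrt\lambda}.
\]
By (\ref{equ:gap}) and the definition of $t$,
\begin{equation}\label{equ:t}
j/32\le t\le g/2,\qquad \sigma^{2t-2}\ge\lambda^{-1/4}.
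\end{equation}

\emph{Choice of the site.} A \emph{random label} at a site puts each $i$ into each $S_r$ independently with probability $\sigma$. To break ties, attach an independent uniform number in $[0,1]$ to every score and compare the pairs lexicographically. Draw a random label at $\zeta$, and then a score for its example. The result has no atoms, so there is a threshold $\theta_\zeta$ such that the score is at most $\theta_\zeta$ with probability exactly $q$. There are finitely many sites. Fix a site $\zeta$ with the largest threshold, and call an example \emph{early} if its score is at most $\theta_\zeta$. A random label at $\zeta$ is early with probability $q$, and a random label at any other site is early with probability at least $q$.

\emph{The collection.} Take $g$ random labels at $\zeta$ and one random label at each of its $j\Delta=(\lambda-1)g$ children, all independent. Then $n=\lambda g$. The inliers are compatible by Lemma~\ref{lem:family}, so $\OPT\ge g$.

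Call the collection \emph{sparse} if, for every set of at least $j/2$ decoys from distinct groups, fewer than $g\rho^{-2}+g/(4\lambda)$ inliers tolerate the whole set. Each inlier tolerates a given set with probability at most $\sigma^{j/2}=\rho^{-2}$, and there are at most $(\Delta+1)^j\le\lambda^{4j}$ sets. By Hoeffding's inequality, the collection fails to be sparse with probability at most $(\lambda^4e^{-\lambda/8})^j\le1/2$.

\emph{Two rare events.} Probabilities in this step are over both labels and scores. Let $E_1$ be the event that at least $t$ inliers are early. Then
\[
\Pr(E_1)\le\binom gt q^t\le\lambda^{-t/2}.
\]
Say that a set $W$ of inliers \emph{blocks} a group if no early decoy of that group is tolerated by all of $W$. Let $E_2$ be the event that some set of at most $2t-2$ inliers blocks at least $j/2$ groups. Fix the indices of the members of $W$, and fix the groups. Whether a decoy is early depends on its own label and score. Whether $W$ tolerates it depends on one bit of each label in $W$, and different decoys use different bits. So the decoys are, independently of each other, both early and tolerated with probability at least $q\lambda^{-1/4}$. The chosen groups contain at least $(\lambda-1)g/2$ decoys. By (\ref{equ:t}),
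\begin{align*}
\Pr(E_2)&\le\left(\frac{eg}{2t}\right)^{2t}2^j\exp\left(-\frac{(\lambda-1)gq}{2\lambda^{1/4}}\right)\\
&\le\left[(16e\lambda^3)^2\,2^{32}\exp\left(-\frac{\lambda-1}{2e\lambda^{3/4}}\right)\right]^t\le\lambda^{-t/2}.
\end{align*}
Hence $\Pr(E_1\cup E_2\mid\text{sparse})\le4\lambda^{-t/2}\le\lambda^{-t/4}$. Fix a sparse collection for which $E_1\cup E_2$ has probability at most $\lambda^{-t/4}$ over the scores.

\emph{The iteration.} Suppose neither event occurs. Let $B$ be the subcollection held after the seed and all early examples have been processed, and let $W$ be its set of inliers. Then $|W|\le2t-2$. If $B$ has no decoy of group $r$, then $W$ blocks that group. Otherwise some early decoy of group $r$ would be compatible with $B$ by Lemma~\ref{lem:family}, and would have been accepted in its turn. Therefore $B$ contains more than $j/2$ decoys. The output contains them too, and has at most $j$ decoys in all. By sparseness and (\ref{equ:gap}), its size is less than
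\[
\frac g{\rho^2}+\frac g{4\lambda}+j\le\frac g{\rho^2}+\frac g{2\lambda}\le\frac g\rho\le\frac{\OPT}\rho .\qedhere
\]
\end{proof}

Taking $j=\lfloor(k-1)/2\rfloor\ge k/4$ and the realization of Section~\ref{sec:family} proves Theorem~\ref{thm:main}(a).

\subsection{Matching upper bound for the uniform rule}\label{sec:upper}
For $\cP\in A$, let $Q(\cP)$ be the set of $\bh$ with $\langle v,\bh\rangle\ge1$ for all nonzero vertices $v$ of $\cP$. By scaling, $B$ is compatible iff $\bigcap_{\cP\in B}Q(\cP)$ is nonempty. In that case let $z(B)$ be the point of least norm in the intersection. Let $F(z):=\{\cP\in A\ |\ z\in Q(\cP)\}$, which is always compatible.

Every compatible $B$ has a \emph{basis}: a subcollection $B'$ with $|B'|\le k$ and $z(B')=z(B)$. Indeed, a feasible point has least norm iff it is a nonnegative combination of the vectors $v$ whose constraints are tight, and by Carath\'eodory's theorem $k$ of these vectors suffice.

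Consider an iteration with the uniform rule. Let $B_N$ consist of the polytopes accepted among the first $N$, and let $z_N=z(B_N)$. Then
\begin{equation}\label{equ:prefix}
\text{among the first $N$ polytopes, $F(z_N)$ contains exactly the accepted ones,}
\end{equation}
because a member of $F(z_N)$ is compatible with $B_N$ and so cannot have been rejected. In particular, the output is $F(z_n)$. The next lemma shows that a short prefix nearly secures the output. This is why the bound in Theorem~\ref{thm:main}(b) does not depend on $n$.

\begin{lemma}\label{lem:stable}
Let $4k\le N\le n$ and $u>0$. With probability at least $1-e^{-u}$,
\[
|F(z_N)\setminus F(z_n)|\le\frac{4n}N\left(2k\ln\frac{4eN}k+u+2\right).
\]
\end{lemma}
\begin{proof}
For each $i\ge0$ with $M=2^iN<n$, put $M'=\min(2M,n)$ and
\[
Y_i=F(z_M)\setminus F(z_{M'}),\qquad
\delta_i=\frac2M\left(2k\ln\frac{2eM}k+u+i+1\right).
\]
By (\ref{equ:prefix}), $Y_i$ contains none of the first $M$ polytopes. It is determined by bases of $B_M$ and $B_{M'}$. It is also disjoint from both bases, since they lie in $B_{M'}$.

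There are at most $(2eM/k)^{2k}$ choices for the sets of positions of the two bases. Fix one choice and condition on the polytopes at these positions. This determines a candidate $Y$ for $Y_i$. We only need to consider the case where $Y$ is defined, avoids the conditioned polytopes, and has at least $\delta_in$ members. At least $M-2k\ge M/2$ of the first $M$ positions remain, and they all miss $Y$ with probability at most $e^{-\delta_iM/2}$. Hence $\Pr(|Y_i|\ge\delta_in)\le e^{-u-i-1}$.

These probabilities sum to less than $e^{-u}$. Moreover $F(z_N)\setminus F(z_n)\subseteq\bigcup_iY_i$, and summing $\delta_in$ with $\sum2^{-i}=\sum i2^{-i}=2$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $B^*$ be compatible with $|B^*|=g=\OPT$, and put
\[
t=k+\left\lceil\frac{9k\ln\lambda}{\ln\rho}\right\rceil\le\frac{11k\ln\lambda}{\ln\rho}\le22k\lambda\ln\lambda .
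\]
Since $\lambda$ is large, it suffices to show that the success probability is at least $\frac12(e\lambda)^{-t}$. If $g\le t$, all of $B^*$ comes first with probability $1/\binom ng\ge(e\lambda)^{-t}$, and we are done. Assume $g>t$, and let $E$ be the event that the first $t$ polytopes lie in $B^*$. Then
\begin{equation}\label{equ:E}
\Pr(E)=\binom gt\Big/\binom nt\ge(e\lambda)^{-t}.
\end{equation}
Let $N=\min(n,k\lambda^4)\ge t$. We claim that
\begin{equation}\label{equ:claim}
\Pr\left(|F(z_N)\cap B^*|<g\rho^{-1/2}\ \middle|\ E\right)\le1/4 .
\end{equation}
On $E$, the first $t$ polytopes are accepted and so lie in $F(z_N)$. There are at most $(e\lambda^4)^k$ choices for the positions of a basis of $B_N$. Fix one, and condition on $E$ and on the polytopes $B'$ at those positions. Suppose $B'$ is compatible and $F=F(z(B'))$ contains less than a $\rho^{-1/2}$ fraction of $B^*$. As $B'\subseteq F$, it also contains less than that fraction of $B^*\setminus B'$. The remaining positions among the first $t$ hold a uniform sample without replacement from $B^*\setminus B'$. They all lie in $F$ with probability at most $\rho^{-(t-k)/2}\le\lambda^{-9k/2}$. The union bound gives $(e\lambda^{-1/2})^k\le1/4$, which proves (\ref{equ:claim}).

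If $N<n$, apply Lemma~\ref{lem:stable} with $u=t\ln(e\lambda)+\ln4=O(k\lambda\ln^2\lambda)$. Outside an event of probability at most $\Pr(E)/4$,
\[
|F(z_N)\setminus F(z_n)|=O(n\lambda^{-3}\ln^2\lambda)\le g/(4\lambda).
\]
If $N=n$, this inequality is trivial. Thus with probability at least $\Pr(E)/2$, the output has at least $g\rho^{-1/2}-g/(4\lambda)\ge g/\rho$ members, by (\ref{equ:gap}).
\end{proof}

\subsection{Limits of the lower bound}\label{sec:limits}
Three features are needed. For $k=2$, the intersection of the cones of an optimal $B^*$ equals the intersection of at most two of them. If these come first, the output is $B^*$, so the uniform rule finds an optimum in $O(n^2)$ expected iterations.

The restriction on the algorithm is also needed, as two standard methods show \cite{Clarkson,FB,CCN}. First, maximizing $|F(z(B'))|$ over compatible $B'$ with $|B'|\le k$ finds an optimum, in polynomial time for fixed $k$. Second, one can sample $t=\lceil2k\rho/(\rho-1)\rceil$ polytopes and, if the sample $B$ is compatible, return $F(z(B))$. Suppose $\OPT>t$ and condition on $B\subseteq B^*$. A further random $\cP\in B^*$ lies outside $F(z(B))$ only if it belongs to every basis of $B\cup\{\cP\}$. By symmetry, this has probability at most $k/(t+1)$. Markov's inequality and (\ref{equ:E}) give success probability at least $\frac12(e\lambda)^{-t}$. For fixed $\rho$, letting the first few examples select the rest therefore lowers the number of iterations from $\lambda^{\Theta(k\log\lambda)}$ to $\lambda^{O(k)}$.

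\section{Results}\label{sec:results}
We now realize the labels by RNA sequences with unpseudoknotted structures. In the \emph{base pair model} of \cite{CA}, the three features count A-U, C-G, and G-U pairs. In the \emph{hairpin model} with $k$ parameters, the features count the hairpin loops with exactly $3,4,\ldots,k+2$ unpaired bases, and all other loops have energy zero. The results hold whether or not hairpins are required to have at least three unpaired bases. We write $w=-\bh$ and maximize the \emph{weight} $\langle c(x,s),w\rangle$.

\begin{theorem}[RNA Training Sets]\label{thm:rna}
Take the base pair model and $j=1$, or the hairpin model with $k\ge5$ and $j=\lfloor k/5\rfloor$. Let $\lambda\ge\lambda_0$ be an integer and let $\rho$ satisfy (\ref{equ:range}). For every scoring rule there is a training set of $n=j\lambda^4$ sequence-structure pairs, of length $n^{O(1)}$ and with $\OPT\ge n/\lambda$, on which an iteration succeeds with probability at most
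\[
\exp\left(-\frac{j\ln^2\lambda}{128\ln\rho}\right).
\]
\end{theorem}

For the base pair model we work near the weights $(2,3,1)$, the average Turner values used in \cite{CA}. Let
\[
\mathcal{U}:=\{w\ |\ w_3>0,\ |w_1/w_3-2|<0.1,\ |w_2/w_3-3|<0.1\}.
\]
Call an integer vector $\pm(p,-q,d)$ \emph{admissible} if $p,q\ge1$ and $-p\le d\le q$.

\begin{lemma}\label{lem:pairs}
Let $f_1,\ldots,f_N$ be admissible, and suppose $\mathcal{K}=\{w\ |\ \langle f_i,w\rangle>0\text{ for all }i\}$ is contained in $\mathcal{U}$. Then there is an example in the base pair model with $C(x,y)=-\mathcal{K}$, whose length is polynomial in $\sum_i\|f_i\|_1$.
\end{lemma}
\begin{proof}
Our sequence is a word $u$ over $\{\nA,\nG\}$ followed by the reverse of a word $v$ over $\{\nC,\nU\}$. Its structures are the \emph{alignments} of $u$ and $v$, that is, the order-preserving matchings by allowed pairs. Fix $w\in\mathcal{U}$, scaled so that $w_3=1$.

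\emph{One inequality.} For $f_i=\pm(p,-q,d)$, let $d^\pm=\max(\pm d,0)$ and
\[
u_i=\nA^p\nG^{q+d^-},\qquad v_i=\nC^q\nU^{p+d^+}.
\]
An A-U pair and a C-G pair would cross. Without C-G pairs, every pair uses a $\nU$ and at most $p$ use an $\nA$, so the weight is at most $pw_1+d^+$. Without A-U pairs, every pair uses a $\nG$ and at most $q$ use a $\nC$, so the weight is at most $qw_2+d^-$. Since $d^+\le q$ and $d^-\le p$, both bounds are attained, by alignments with feature vectors $(p,0,d^+)$ and $(0,q,d^-)$. Name these vectors $\alpha_i$ and $\beta_i$ in the order that makes $\alpha_i-\beta_i=f_i$.

\emph{All inequalities.} Put $\Lambda=3+\sum_i(|u_i|+|v_i|)$ and
\[
\omega=(\nA^{4\Lambda}\nG^{4\Lambda})^{3\Lambda},\quad
\bar\omega=(\nU^{4\Lambda}\nC^{4\Lambda})^{3\Lambda},\quad
u=u_1\omega\cdots u_N\omega\,\nA\nA\nA,\quad
v=v_1\bar\omega\cdots v_N\bar\omega .
\]
Let $y$ pair each separator $\omega$ fully with the corresponding $\bar\omega$, and use the alignment with feature vector $\alpha_i$ on $(u_i,v_i)$. Its only hairpin loop is $\nA\nA\nA$. We claim that the maximum weight is
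\begin{equation}\label{equ:sum}
12N\Lambda^2(w_1+w_2)+\sum_i\max\left(\langle\alpha_i,w\rangle,\langle\beta_i,w\rangle\right).
\end{equation}

Give each $\nA$ and $\nU$ the value $w_1/2$, and each $\nC$ and $\nG$ the value $w_2/2$. The weight of an alignment is the total value of all letters, less a cost for each \emph{defect}. A defect is an unpaired letter, which costs its value, or a G-U pair, which costs $(w_1+w_2)/2-1$. All costs lie in $(0.9,1.8)$. Pairing only the separators leaves $\Lambda$ defects, so an optimal alignment has at most $2\Lambda$.

Fix an optimal alignment. A defect \emph{spoils} a block $\nA^{4\Lambda}\nG^{4\Lambda}$ of a separator if it involves a letter of the block, or is an unpaired letter of $v$ between the partners of two letters of the block. Each defect spoils at most one block. Hence each $\omega$ has an unspoiled block, which is paired with a contiguous $\nU^{4\Lambda}\nC^{4\Lambda}$ in $v$. The positions in $u$ and $v$ of two paired letters differ by at most $2\Lambda$, and those of corresponding separator letters differ by at most $\Lambda$. So the central $\nU\nC$ of this word is within $3\Lambda$ positions of the center of the corresponding block of $\bar\omega$. The center is the only occurrence of $\nU\nC$ in that range. Thus the unspoiled block is paired with its own counterpart.

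Cut the alignment at these blocks. Each piece aligns some $(u_i,v_i)$, or $\nA\nA\nA$ and the empty word, extended by Watson--Crick complementary prefixes and suffixes. If two words begin with such complementary letters, some optimal alignment pairs them. Indeed, if they are not paired together then at most one of them is paired, and that pair can be replaced without loss because $w_1,w_2>w_3>0$. The same holds for last letters. Removing the prefixes and suffixes letter by letter proves (\ref{equ:sum}).

\emph{The cone.} By (\ref{equ:sum}), $y$ is optimal throughout the open set $\mathcal{K}$. A nonzero linear form that is nonnegative on an open set is positive there, so $-\mathcal{K}\subseteq C(x,y)$. Conversely, replacing $\alpha_i$ by $\beta_i$ in $y$ shows that $-f_i\in\mathcal{N}_y(x)$ for each $i$, so $C(x,y)\subseteq-\mathcal{K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rna}]
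By Theorem~\ref{thm:lower}, it suffices to give realizations of length polynomial in $k$ and $\Delta$. Let the integer $L=\Delta^{O(1)}$ bound the absolute values of the coefficients in the systems of all labels.

\emph{Base pair model.} Put $V=2w_1-w_2-w_3$ and $V'=w_1-2w_3$. For all labels, use the same invertible substitution
\[
X_0=w_3,\qquad X_1=200L^3V,\qquad X_2=(L+1)X_1+100L^2V'.
\]
Each inequality has the form $\gamma_0X_0+\gamma_1X_1+\gamma_2X_2>0$ with $(\gamma_1,\gamma_2)\ne(0,0)$, so $\gamma_1+(L+1)\gamma_2$ is a nonzero integer. The left side therefore becomes $\pm(qV+\mu V'+\mu'w_3)$, with integers $q\ge200L^3$, $|\mu|\le100L^3$, and $|\mu'|\le L$. Its coefficient vector is $\pm(p,-q,d)$, where $p=2q+\mu\ge1$ and $d=-q-2\mu+\mu'$. It is admissible, because
\[
d+p=q-\mu+\mu'\ge0,\qquad q-d=2q+2\mu-\mu'\ge0 .
\]
The box inequalities give $w_3>0$ and $|X_1|,|X_2|<Lw_3$. Hence $|V|<0.005w_3$ and $|V'|<0.03w_3$. As $w_2-3w_3=2V'-V$, all solutions lie in $\mathcal{U}$. Lemma~\ref{lem:pairs} now gives the realization.

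\emph{Hairpin model.} At least $\min(k,2k/3+2)\ge2j+3$ of the lengths $3,\ldots,k+2$ exceed $k/3$. Choose distinct such lengths $\ell_{\mathrm{end}},\ell_{\mathrm{ref}},\ell_0,\ldots,\ell_{2j}$. Write $w(\ell)$ for the weight of a hairpin of length $\ell$, and substitute $X_i=w(\ell_i)-w(\ell_{\mathrm{ref}})$. Each inequality becomes
\begin{equation}\label{equ:hairpin}
w(p_1)+\cdots+w(p_m)>w(q_1)+\cdots+w(q_m),
\end{equation}
where $m\le3L$ and the $p_i,q_i$ are chosen lengths other than $\ell_{\mathrm{end}}$. Represent it by the chain
\[
\nG\,\nA^{\ell_{\mathrm{end}}}\,\nC\,\nA^{p_1}\,\nG\,\nA^{q_1}\,\nC\cdots
\nC\,\nA^{p_m}\,\nG\,\nA^{q_m}\,\nC\,\nA^{\ell_{\mathrm{end}}}\,\nG .
\]
Let $x$ consist of the chains for all inequalities of the system, separated by $\nA^{k+3}$. Let $y$ close every even-numbered run of $\nA$'s in each chain into a hairpin.

Only C-G pairs are possible. A hairpin that spans a separator, or at least three runs of a chain, is longer than $k+2$. So each counted hairpin is a single run of a chain. A set of runs can be closed simultaneously iff no two are consecutive in a chain. In one chain, the weight of the even runs minus that of the odd runs is the difference of the two sides of (\ref{equ:hairpin}). Therefore $-w\in C(x,y)$ implies all inequalities of the system.

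Conversely, let $w^\circ$ give weight $1$ to $\ell_{\mathrm{end}}$ and weight $2$ to all other lengths. The $w^\circ$-weight of a set of nonconsecutive runs in a chain is the number of $\nC$'s and $\nG$'s it uses, not counting the two ends of the chain. This number is maximal exactly for the even runs and for the odd runs. Near $w^\circ$, these two sets remain better than all others. If several systems have a common solution $X$, add $\varepsilon X_i$ to $w^\circ(\ell_i)$ for each $i$. For small $\varepsilon>0$, the resulting $-w$ lies in all their cones. This is a realization, and its sequences have length $k^2\Delta^{O(1)}$.
\end{proof}

\begin{corollary}\label{cor:three}
In the base pair model, consider training sets of $n$ examples of length polynomial in $n$, where $n$ runs through fourth powers. For every scoring rule, the following hold in the worst case.
\begin{enumerate}
\item[(a)] For fixed $\rho>1$, reaching $\OPT/\rho$ takes $n^{\Omega(\log n)}$ expected iterations.
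\item[(b)] For fixed $a\ge1$, the best of $n^a$ iterations is, with probability $1-o(1)$, smaller than $\OPT$ by a factor $n^{\Omega(1/a)}$.
\item[(c)] Reaching $\OPT$ takes $\exp\Omega(n^{1/4}\log^2n)$ expected iterations.
\end{enumerate}
The uniform rule matches (a) and (b) up to the constants in the exponents.
\end{corollary}
\begin{proof}
With $\lambda=n^{1/4}$, Theorem~\ref{thm:rna} bounds the success probability by $\exp(-\ln^2n/(2048\ln\rho))$. This gives (a). For (b) take $\rho=n^{1/(4096a)}$, which gives the bound $n^{-2a}$. For (c) take $\rho=1+1/\lambda$. For the uniform rule, apply Theorem~\ref{thm:main}(b) with $\lambda=n$. It gives $n^{O(\log n)}$ iterations for fixed $\rho$. For $a\ge72$ it gives success probability at least $n^{-a/2}$ at $\rho=n^{72/a}$, and for $a<72$ that ratio is trivial.
\end{proof}

The lower bounds in Corollary~\ref{cor:three} persist if the vertex test is replaced by the boundary condition of \cite{CA}. A nonzero $\bh$ that makes $y$ optimal satisfies the weak form of the system of $(x,y)$, and hence has $X_0>0$. The ($\Rightarrow$) part of Lemma~\ref{lem:family} has slack in both of its steps, so it applies to weak inequalities as well. The two tests therefore agree on our training sets.

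\section{Discussion}
We determined the worst-case cost of the randomized greedy algorithm of \cite{CA} up to a constant factor in the exponent, for large $\lambda$ and $1+1/\lambda\le\rho\le\lambda$. With three energy parameters the selection problem is polynomial, yet the algorithm can need quasi-polynomially many iterations to approximate it within a constant factor. Ranking the examples independently, by any measure of their individual quality, does not remove this cost. Fitting parameters to a small sample and collecting the examples that they predict does remove it.

Our bounds are asymptotic, their constants are not optimized, and the hard sequences are long and designed. They do not say how the algorithm behaves on natural RNA. The leading constant in Theorem~\ref{thm:main} remains open, even for $k=3$. So do the corresponding lower bounds for the full Turner model and for scores that use pairwise conflicts between examples.

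\begin{thebibliography}{99}
\bibitem{FC} E. Forouzmand and H. Chitsaz. The RNA Newton polytope and learnability of energy parameters. \emph{Bioinformatics}, 29(13):i300--i307, 2013.
\bibitem{CA} H. Chitsaz and M. Aminisharifabad. Exact learning of RNA energy parameters from structure. arXiv:1310.4223, 2013.
\bibitem{Kucera} L. Ku\v{c}era. The greedy coloring is a bad probabilistic algorithm. \emph{J. Algorithms}, 12:674--684, 1991.
\bibitem{Jerrum} M. Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures \& Algorithms}, 3:347--359, 1992.
\bibitem{CMRW} Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.
\bibitem{BNR} A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. \emph{Algorithmica}, 37:295--326, 2003.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014. arXiv:1405.2420.
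\bibitem{LW} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.
\bibitem{Vinzant} C. Vinzant. Lower bounds for optimal alignments of binary sequences. arXiv:0807.0051, 2008.
\bibitem{BK} K. Bringmann and M. K\"unnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. In \emph{FOCS}, 2015.
\bibitem{FB} M. A. Fischler and R. C. Bolles. Random sample consensus. \emph{Commun. ACM}, 24:381--395, 1981.
\bibitem{CCN} T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: easy or hard? In \emph{ECCV}, 2018.
\end{thebibliography}

\end{document}
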